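\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EF}[1]{\mathrm{EF}#1^{c}_{g}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\avg}{\operatorname{avg}}

\title{Envy-freeness up to One Good and One Chore for Arbitrary Valuations,
with $O(n\log^* n)$ Unallocated Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible items among $n$ agents whose valuations
are arbitrary set functions. Bil\`o, Loebl and Vinci proved that an allocation
that is \emph{envy-free up to one good and one chore} ($\EF{1}$) exists if all
valuations are non-negative or all are non-positive. Later work removed the sign
condition when $n$ is a prime power or the valuations are identical. We remove
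it for every $n$ and for heterogeneous valuations, at the price of leaving
$O(n\log^* n)$ items unallocated, however many items there are. It follows that
every instance has a complete allocation in which any envy disappears after
deleting $O(\log^* n)$ items from each of the two bundles compared. In both
results the bundle sizes differ by $O(\log^* n)$. The factor $\log^* n$ becomes
a constant if there are at most $n/\log n$ distinct valuations, and the same
holds with any fixed iterate of the logarithm. The results are existential, and
the bundles need not be connected. Our main tool is a new transversal lemma for
bundles arranged on a cycle of large prime length.
\end{abstract}

\section{Introduction}

A division of resources is \emph{envy-free} if no agent prefers another agent's
share to her own. With indivisible items this may be impossible, and one asks
instead that envy disappear when a few items are disregarded. For monotone
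non-decreasing valuations one item is enough \cite{LMMS04,Budish11}. This
guarantee is known as \emph{envy-freeness up to one item} (EF1).

Without monotonicity, the same item can improve one bundle and spoil another.
It is then natural to let an agent disregard one item of her own bundle and one
of the bundle she envies. The resulting notion is \emph{envy-freeness up to one
good and one chore}, written $\EF{1}$ or EF[1,1]. Bil\`o, Loebl and Vinci
\cite{BLV26} proved that it is attainable if all valuations are non-negative or
all are non-positive, even with bundles that are intervals of a given path. The
sign condition makes the empty bundle always a worst choice, or always a best
one, and this supplies the boundary condition for Sperner's Lemma. They asked
what can be achieved for more general valuations.

Dupr\'e la Tour and Igarashi \cite{DI26} removed the sign condition when the
number $n$ of agents is a prime power, and also when all valuations coincide.
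Cookson, de Raaij, Dupr\'e la Tour and Shah \cite{CRDS26} showed that in these
two cases the bundle sizes can be made to differ by at most one. The proofs for
heterogeneous valuations use the symmetry among the $n$ bundles, through
topological theorems that fail when $n$ is not a prime power. The existence of
$\EF{1}$ allocations for arbitrary valuations and arbitrary $n$ is listed as
open in \cite{CRDS26}.\footnote{Our comparison is with the arXiv text of
\cite{CRDS26}. That text links to a separate addendum, which we have not
examined.}

\paragraph{Our Contribution.}
We obtain guarantees that need no assumption on the valuations or on $n$, and
that do not depend on the number $m$ of items. Below, $\log^* n$ is the number
of applications of $\log_2$ needed to bring $n$ to at most $1$, and $\EF{k}$
allows $k$ deletions from each of the two bundles compared.

\emph{Results for partial allocations:} Every instance has an $\EF{1}$ partial
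allocation that leaves $O(n\log^* n)$ items unallocated and whose bundle sizes
differ by $O(\log^* n)$ (Theorem~\ref{thm:partial}).

\emph{Results for complete allocations:} Every instance has a complete $\EF{k}$
allocation with $k=O(\log^* n)$ whose bundle sizes differ by at most $k$
(Theorem~\ref{thm:complete}). Suppose that there are at most $n/\log^{(c)}n$
distinct valuations, where $\log^{(c)}$ is the $c$-fold iterated logarithm. Then
$\log^* n$ can be replaced by $c$ in all these bounds
(Corollary~\ref{cor:types}).

\emph{Technique:} We place a large prime number $p$ of fractional bundles on a
cycle. Nearby bundles are disjoint if their positions differ modulo $n$, and on
some stretch of the cycle any $n$ such bundles cover almost all items. We then
need every agent to find a favorite bundle in this stretch, in a residue class
of her own. Our Cyclic Transversal Lemma (Theorem~\ref{thm:cyclic}) achieves
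this by imposing $O(p\log^* n)$ equations. It serves the agents in rounds of
$O(p)$ equations each. As fewer agents remain, more equations are available per
agent, and the fraction of agents left over by a round is exponentially small in
that allowance. This is why about $\log^* n$ rounds suffice.

Table~\ref{tab} compares the results. Ours cover all instances, but on the
classes treated earlier they are weaker than the known theorems. In particular,
we do not settle whether complete $\EF{1}$ allocations always exist. Our
constants are explicit and large, and we have not optimized them.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|l|}
\hline
Valuations & $n$ & Deletions per bundle & Unallocated & Reference\\
\hline
non-negative, or non-positive & any & $1$ & $0$ & \cite{BLV26}\\
arbitrary & prime power & $1$ & $0$ & \cite{DI26,CRDS26}\\
identical & any & $1$ & $0$ & \cite{DI26,CRDS26}\\
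\hline
arbitrary & any & $1$ & $O(n\log^* n)$ & Thm.~\ref{thm:partial}\\
arbitrary & any & $O(\log^* n)$ & $0$ & Thm.~\ref{thm:complete}\\
at most $n/\log^{(c)}n$ distinct & any & $O(c)$ & $0$ & Cor.~\ref{cor:types}\\
\hline
\end{tabular}
\caption{Existence of approximately envy-free allocations for non-monotone
valuations.}\label{tab}
\end{table}

\paragraph{Further Related Work.}
B\'erczi et al.\ \cite{Berczi24} proved that EF1 allocations exist for two
agents with arbitrary valuations. For non-negative valuations, approximate
equitability was obtained with three item changes by Barman and Verma
\cite{BV25}, with two deletions in \cite{BLV26}, and with one deletion by
Hosseini et al.\ \cite{HHSY25}. Avvakumov and Karasev \cite{AK21} showed that,
when agents may prefer empty pieces, connected envy-free cake divisions can fail
to exist if $n$ is not a prime power. Leaving few items unallocated is a common
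relaxation; see, e.g., \cite{CKMS21}.

We borrow several ideas. Replacing $n$ disjoint sets by a large prime number of
overlapping sets, permuted cyclically, was proposed by Frick and Sober\'on
\cite{FS20} for the topological Tverberg problem. Our configuration space is
different, and we use none of their results. Virtual valuations for rounding
appear in \cite{Bilo22,Igarashi23,BLV26}. The rounding property in
Lemma~\ref{lem:virtual}, where the rounded bundle depends on its owner, is the
analogue of one in \cite{CRDS26}; here we obtain it from a closed formula.
Passing from a fractional assignment of favorite bundles to a matching goes back
to Gale \cite{Gale84}. Lemma~\ref{lem:kernel} uses the classical method of
trigonometric minorants \cite{Montgomery94}.

\section{Model and Definitions}\label{sec:model}

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M=\{1,\dots,m\}$
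of $m\ge1$ items. Agent $i$ has a valuation $v_i:2^M\to\RR$, on which we impose
no condition. A \emph{partial allocation} is a tuple $(A_1,\dots,A_n)$ of
pairwise disjoint subsets of $M$. Items outside their union are
\emph{unallocated}, and the allocation is \emph{complete} if there are none.

\paragraph{Envy-freeness.}
A partial allocation is $\EF{k}$ if for all distinct $i,j\in N$ there are
$X\subseteq A_i$ and $Y\subseteq A_j$ with $|X|,|Y|\le k$ and
$v_i(A_i\setminus X)\ge v_i(A_j\setminus Y)$. Let $v_i^+(S)$ and $v_i^-(S)$ be
the maximum and the minimum of $v_i(S\setminus X)$ over $|X|\le1$. Then $\EF{1}$
says that $v_i^+(A_i)\ge v_i^-(A_j)$ for all $i,j$.

\paragraph{Number of Valuations.}
Let $\tau\in\{1,\dots,n\}$ be the number of distinct functions among
$v_1,\dots,v_n$. Put
\begin{equation}\label{eq:L}
s_1=\lfloor 4n/\tau\rfloor,\qquad s_{\ell+1}=2^{s_\ell},\qquad
L=L(n,\tau)=\min\{\ell\ge1:\ 2^{s_1+\dots+s_\ell}\ge n\}.
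\end{equation}
Since $s_1\ge4$, the number $2^{s_\ell}$ is at least a tower of $\ell$ twos.
Hence
\[
L(n,\tau)\le\log^* n\qquad\text{for every }\tau .
\]
For example, $L\le3$ whenever $n\le2^{65556}$.

\section{A Cyclic Transversal Lemma}\label{sec:cyclic}

\subsection{Dold's Theorem}

Fix an odd prime $p$ and let $\zeta=\exp(2\pi\sqrt{-1}/p)$. For an integer
$D\ge2$, define
\[
E_D=\bigl\{(\sigma_1\zeta^{a_1},\dots,\sigma_D\zeta^{a_D})\in\mathbb{C}^D:\
a_k\in\ZZ_p,\ \sigma_k\in[0,1],\ \max_k\sigma_k=1\bigr\}.
\]
The cyclic group $\ZZ_p$ acts on $E_D$ through multiplication by $\zeta$.
Dividing by $\sum_k\sigma_k$ identifies $E_D$ with the join of $D$ copies of
$\ZZ_p$, which is $(D-2)$-connected. The only topological result we need is the
following case of Dold's theorem.

\begin{theorem}[Dold \cite{Dold83}; see also {\cite[Chapter 6]{Matousek03}}]
\label{thm:dold}
Let $U$ be a real representation of $\ZZ_p$ of dimension at most $D-1$ with no
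non-zero fixed vector. Then every continuous equivariant map $E_D\to U$ has a
zero.
\end{theorem}

We will impose equations in stages. Let $Z\subseteq E_D$ be closed and
invariant. A \emph{test} on $Z$ is a continuous equivariant map from $Z$ to a
finite-dimensional real representation with no non-zero fixed vector. Its
\emph{cost} is the dimension of that representation. For $\kappa\ge0$, we call
$Z$ \emph{$\kappa$-rich} if it is non-empty and every test on $Z$ of cost at
most $\kappa$ has a zero. Thus $E_D$ is $(D-1)$-rich.

\begin{lemma}\label{lem:rich}
If $Z$ is $\kappa$-rich, then the zero set of a test on $Z$ of cost
$u\le\kappa$ is $(\kappa-u)$-rich.
\end{lemma}

\begin{proof}
Let $\Phi$ be the test. Its zero set $Z'$ is closed, invariant and non-empty.
Let $\Psi$ be a test on $Z'$ of cost at most $\kappa-u$. Extend $\Psi$
continuously to $Z$ by Tietze's theorem, and replace the extension by
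$\xi\mapsto\frac1p\sum_{\gamma\in\ZZ_p}\gamma^{-1}\Psi(\gamma\xi)$. This makes
it equivariant without changing it on $Z'$. Now $(\Phi,\Psi)$ is a test on $Z$
of cost at most $\kappa$. It has a zero, and this zero lies in $Z'$.
\end{proof}

A function $f:Z\times\ZZ\to\RR$ is \emph{stationary} if it is continuous in its
first argument and $f(\zeta\xi,w+1)=f(\xi,w)$ for all $\xi,w$. It is then
$p$-periodic in $w$. We often omit $\xi$, and write
\[
\avg f=\frac1p\sum_{w=0}^{p-1}f(w),\qquad
\widehat f(\nu)=\sum_{w=0}^{p-1}f(w)\zeta^{-\nu w}.
\]
A stationary function gives two kinds of tests.
\begin{itemize}
\item[(T1)] The vector $(f(w)-\avg f)_{w\in\ZZ_p}$ is a test of cost $p-1$. The
group acts by cyclic shifts on the vectors with sum zero.
\item[(T2)] For $0<\nu<p$, the complex number $\widehat f(\nu)$ is a test of
cost $2$. The generator acts through multiplication by $\zeta^{-\nu}$.
\end{itemize}

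\subsection{Transversals in Short Intervals}

We refer to the integers $w$ as \emph{slots}. In the next theorem, one should
read $d_i(\xi,w)>0$ as saying that agent $i$ accepts the bundle in slot $w$.

\begin{theorem}[Cyclic Transversal Lemma]\label{thm:cyclic}
Let $n\ge2$, $1\le\tau\le n$ and $L=L(n,\tau)$. Let $p\ge16n$ be prime, and let
$Z\subseteq E_D$ be $(3L+1)p$-rich. Let $d_1,\dots,d_n$ be non-negative
stationary functions on $Z$, at most $\tau$ of them distinct, such that
$\avg d_i>0$ everywhere on $Z$ for every $i$. Then some $\xi\in Z$ has the
following property. For every $t\in\ZZ$ there are slots
$w_1,\dots,w_n\in[t-17n,t+17n]$, pairwise incongruent modulo $n$, with
$d_i(\xi,w_i)>0$ for all $i$.
\end{theorem}

Making each $d_i$ constant would give the conclusion, but would cost
$\tau(p-1)$. Instead, we maintain around every $t$ a fractional assignment of
some of the agents to residue classes. Suppose that $r$ agents are still to be
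served, so that $r$ units of capacity are free. A single test (T1) lets us offer
all the free capacity to a chosen group of these agents, in slots that they
accept and at equal average rates. Tests (T2) of total cost at most $2p$ then
remove the low frequencies from the offers made to each agent. As a result, a
local average of her offers is everywhere at least $1-2^{-s_\ell}$ times their
global average, where $\ell$ is the number of the round. So all but
$\lceil r/2^{s_\ell}\rceil$ of the $r$ agents can be served in full. After $L$
rounds one agent remains, and she takes the last unit. The complete proof is in
Appendix~\ref{app:cyclic}.

\section{Arbitrary Valuations}\label{sec:main}

\subsection{Partial Allocations}

\paragraph{Fractional Bundles.}
A \emph{fractional bundle} is a vector $y\in[0,1]^M$. The next lemma places a
fractional bundle in every slot. The number of items enters its bound only
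through $m/p$, which is negligible when $p$ is large.

\begin{lemma}\label{lem:bundles}
For all integers $D\ge2$ and $R\ge1$, there are stationary functions
$y_x:E_D\times\ZZ\to[0,1]$, $x\in M$, such that the following hold for every
$\xi\in E_D$.
\begin{enumerate}
\item[(a)] If $|w-w'|\le2R$ and $w\not\equiv w'\pmod n$, then no item $x$ has
both $y_x(w)>0$ and $y_x(w')>0$.
\item[(b)] There are $t\in\ZZ$ and $M_0\subseteq M$ with
$|M_0|\le(6R+1)(m+2D)/p$ such that, for each $x\notin M_0$, the function $y_x$
agrees on $[t-R,t+R]$ with the indicator of a residue class modulo $n$.
\end{enumerate}
\end{lemma}

\paragraph{Virtual Valuations.}
For a fractional bundle $y$ and a set $S\subseteq M$, let
\[
\alpha(y)=\sum_{x}y_x,\qquad
\beta(y)=\sum_{x}\min\{y_x,1-y_x\},\qquad
\delta(S,y)=\|\mathbf 1_S-y\|_1-\beta(y).
\]
Thus $\beta(y)$ is the distance from $y$ to a nearest set, and $\delta(S,y)$
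measures how much farther away $S$ is. Fix $\Lambda$ larger than all the
differences $v_i(S)-v_i(S')$. The \emph{virtual valuation} of agent $i$ is the
continuous function
\begin{equation}\label{eq:virtual}
\tilde v_i(y)=\max_{S\subseteq M}
\Bigl(v_i(S)-2m\Lambda\max\bigl\{0,\ \delta(S,y)-\tfrac12\bigr\}\Bigr).
\end{equation}
However many fractional coordinates $y$ has, it can be rounded for any given
owner at the cost of one deletion.

\begin{lemma}\label{lem:virtual}
For every fractional bundle $y$ and every agent $i$, there is $A\subseteq M$
such that:
\begin{enumerate}
\item[(a)] $\{x:y_x=1\}\subseteq A\subseteq\{x:y_x>0\}$;
\item[(b)] $v_i^+(A)\ge\tilde v_i(y)$, and $v_j^-(A)\le\tilde v_j(y)$ for every
$j\in N$;
\item[(c)] $\bigl||A|-\alpha(y)\bigr|\le\beta(y)+1$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:main}.

\paragraph{From the Transversal to the Allocation.}
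We now apply the Cyclic Transversal Lemma to the virtual valuations.

\begin{theorem}\label{thm:partial}
Consider any instance with $n\ge2$ agents and arbitrary valuations, $\tau$ of
them distinct, and let $L=L(n,\tau)\le\log^* n$. There is an $\EF{1}$ partial
allocation with at most $1236\,Ln$ unallocated items in which any two bundle
sizes differ by at most $1238\,L$.
\end{theorem}

\begin{proof}
Let $R=17n$, choose a prime $p>(6R+1)m$, and let $D=(3L+3)p$. Let
$y(w)=(y_x(\xi,w))_{x\in M}$ be given by Lemma~\ref{lem:bundles}. Apply (T1) to
the stationary functions $\alpha(y(w))$ and $\beta(y(w))$. By
Theorem~\ref{thm:dold} and Lemma~\ref{lem:rich}, the set $Z$ of points at which
both are independent of $w$ is $(3L+1)p$-rich.

Choose $\eta>0$ such that any two different values taken by the same $v_i$
differ by at least $\eta$. Define
\[
d_i(w)=\max\Bigl\{0,\ \eta+\tilde v_i(y(w))-\max_{u\in\ZZ}\tilde v_i(y(u))\Bigr\}.
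\]
By periodicity, the inner maximum is over $p$ continuous functions of $\xi$, so
$d_i$ is stationary. It equals $\eta$ at a slot attaining that maximum, so
$\avg d_i>0$. Agents with the same valuation have the same $d_i$. Let $\xi\in Z$
be the point given by Theorem~\ref{thm:cyclic}.

For this $\xi$, take $t$ and $M_0$ from Lemma~\ref{lem:bundles}(b). By the
choice of $p$ we have $|M_0|<1+(6R+1)(6L+6)$, and therefore
\[
|M_0|\le(102n+1)(6L+6)\le1236\,Ln.
\]
Let $w_1,\dots,w_n$ be the slots that Theorem~\ref{thm:cyclic} gives for this
$t$. Let $A_i$ be the set that Lemma~\ref{lem:virtual} gives for the fractional
bundle $y(w_i)$ and agent $i$.

\emph{Feasibility.} The slots $w_i$ are pairwise incongruent and within distance
$2R$ of one another. By Lemmas~\ref{lem:bundles}(a) and \ref{lem:virtual}(a),
the sets $A_i$ are pairwise disjoint. The slots $w_i$ represent all residue
classes, so each $x\notin M_0$ has $y_x(w_i)=1$ for some $i$, and then
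$x\in A_i$. Hence only items of $M_0$ can be unallocated.

\emph{Fairness.} For all $i,j$, Lemma~\ref{lem:virtual}(b) and $d_i(w_i)>0$ give
\[
v_i^+(A_i)\ \ge\ \tilde v_i(y(w_i))\ >\ \tilde v_i(y(w_j))-\eta\ \ge\
v_i^-(A_j)-\eta .
\]
Both $v_i^+(A_i)$ and $v_i^-(A_j)$ are values of $v_i$. The choice of $\eta$
thus yields $v_i^+(A_i)\ge v_i^-(A_j)$.

\emph{Sizes.} Since $\xi\in Z$, all the $y(w_i)$ have the same values of
$\alpha$ and $\beta$. An item outside $M_0$ contributes nothing to
$\sum_i\beta(y(w_i))$. An item of $M_0$ contributes at most $1/2$, by
Lemma~\ref{lem:bundles}(a). So the common value of $\beta$ is at most
$|M_0|/(2n)$. By Lemma~\ref{lem:virtual}(c), two bundle sizes differ by at most
$|M_0|/n+2\le1238\,L$.
\end{proof}

\subsection{Complete Allocations}

\begin{theorem}\label{thm:complete}
Consider any instance with $n\ge2$ agents and arbitrary valuations, $\tau$ of
them distinct, and let $k=1240\,L(n,\tau)\le1240\log^* n$. There is a complete
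$\EF{k}$ allocation in which any two bundle sizes differ by at most $k$.
\end{theorem}

\begin{proof}
Take the partial allocation of Theorem~\ref{thm:partial} and distribute the
unallocated items as evenly as possible. Each agent receives at most $1236\,L$
new items, and the difference between two sizes grows by at most one. To compare
two bundles, delete the new items from both, and then make the deletions
provided by $\EF{1}$. This removes at most $1236\,L+1\le k$ items from each.
\end{proof}

\begin{corollary}\label{cor:types}
Let $c\ge1$ be an integer with $\log^{(c)}n\ge1$, logarithms being to base $2$.
Suppose that there are at most $n/\log^{(c)}n$ distinct valuations. Then there
is an $\EF{1}$ partial allocation with at most $1236\,cn$ unallocated items, and
a complete $\EF{k}$ allocation with $k=1240\,c$. In both, bundle sizes differ by
at most $1240\,c$.
\end{corollary}

\begin{proof}
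In \eqref{eq:L} we have $s_1\ge n/\tau\ge\log^{(c)}n$. Exponentiating $c$ times
gives $2^{s_c}\ge n$, so $L\le c$.
\end{proof}

\section{Conclusions}

For arbitrary valuations and any number of agents, $\EF{1}$ can be achieved on
all but $O(n\log^* n)$ items. Equitability has no counterpart of this result:
if $v_1(S)=|S|$ and $v_2(S)=-|S|$, then equitability up to one deletion from
each bundle forces both bundles to have at most one item.

Whether a complete $\EF{1}$ allocation always exists remains open. A first step
would be to replace $\log^* n$ by a constant. In our proof this factor comes
only from Theorem~\ref{thm:cyclic}, so it would suffice to prove that theorem
for $Cp$-rich sets, with $C$ an absolute constant. We also leave open whether
the allocations obtained here can be computed efficiently.

\appendix

\section{Missing Proofs from Section~\ref{sec:cyclic}}\label{app:cyclic}

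\subsection{Local Averages of Functions without Low Frequencies}

\begin{lemma}\label{lem:kernel}
Let $s,h$ be integers with $3\le s\le h\le p/4$. There are an integer $B<p$ with
$B\le sp/h$, and a probability distribution $\omega$ on the integers of
$[-5h/2,5h/2]$, with the following property. If $g:\ZZ\to\RR$ is non-negative
and $p$-periodic, and $\widehat g(1)=\dots=\widehat g(B)=0$, then
\[
\sum_u\omega(u)\,g(t+u)\ \ge\ (1-2^{-s})\avg g\qquad\text{for every }t\in\ZZ .
\]
\end{lemma}

\begin{proof}
Let $b=\lfloor p/h\rfloor\ge4$ and $H=p/b$. Then $h\le H\le5h/4$ and
$2H\le p/2$. Define
\[
F(u)=\left(\frac{\sin(\pi bu/p)}{b\sin(\pi u/p)}\right)^{2},\qquad
T(u)=\left(\sin^2\frac{2\pi}{b}-\sin^2\frac{\pi u}{p}\right)F(u)^s,
\]
with $F(0)=1$. The normalized Fej\'er kernel $F$ is a trigonometric polynomial
of degree $b-1$ in $2\pi u/p$. Hence $T(u)=\sum_{|\nu|\le B}c_\nu\zeta^{\nu u}$
for some coefficients $c_\nu$, where $B=s(b-1)+1<sb\le sp/h\le p$.

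Let $u$ range over the integers with $|u|<p/2$, which form a complete residue
system modulo $p$. We have $T(u)\ge0$ for $|u|\le2H$, and $T(u)\le0$ otherwise.
Put
\[
T_+=\sum_{|u|\le2H}T(u),\qquad T_-=\sum_{2H<|u|<p/2}|T(u)|.
\]
We estimate both sums using $2z/\pi\le\sin z\le z$ for $0\le z\le\pi/2$.

If $|u|\le H/2$, then $F(u)\ge4/\pi^2>2/5$, and the first factor of $T(u)$ is at
least $(16-\pi^2/4)/b^2>13/b^2$. There are at least $H-1\ge H/2$ such integers.
Hence
\[
T_+\ \ge\ \frac{13H}{2b^2}\Bigl(\frac25\Bigr)^{s}.
\]
If $2H<|u|<p/2$, then $\sin^2(\pi u/p)F(u)\le1/b^2$ and
$F(u)\le H^2/(4u^2)\le1/16$. Hence
\[
T_-\ \le\ \frac{16^{2-s}}{b^2}\sum_{|u|>2H}\frac{H^2}{4u^2}
\ \le\ \frac{16^{2-s}}{b^2}\cdot\frac{H^2}{2(2H-1)}
\ \le\ \frac{H}{2b^2}\,16^{2-s}.
\]
It follows that $T_-/T_+\le\frac{256}{13}(5/32)^s\le2^{-s}$, as $s\ge3$.

Let $\omega(u)=T(u)/T_+$ for $|u|\le2H$, and $\omega(u)=0$ otherwise. Since $g$
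is real, $\widehat g(\nu)=0$ for $0<|\nu|\le B$. Since $B<p$, we also have
$T_+-T_-=pc_0$. Therefore
\[
\sum_{|u|<p/2}T(u)\,g(t+u)=pc_0\avg g=(T_+-T_-)\avg g .
\]
The terms with $|u|>2H$ are non-positive. Dropping them and dividing by $T_+$
proves the claim.
\end{proof}

\subsection{One Round}

Fix $p$, $\tau$ and $d_1,\dots,d_n$ as in Theorem~\ref{thm:cyclic}. Dividing
$d_i$ by $\avg d_i$ preserves stationarity and the accepted slots. So we assume
from now on that $\avg d_i=1$.

Let $Y\subseteq Z$ be closed and invariant. We say that $I\subseteq N$ is
\emph{served on $Y$ within distance $\rho$} if there are non-negative stationary
functions $\varphi_0,\dots,\varphi_{n-1}$ on $Y$ with the following property.
For every $\xi\in Y$ and $t\in\ZZ$ there are numbers $\mu_{iw}\ge0$, indexed by
$i\in I$ and by the slots $w$ with $|w-t|\le\rho$, such that:
\begin{itemize}
\item[(S1)] $\mu_{iw}>0$ only if $d_i(w)>0$;
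\item[(S2)] $\sum_w\mu_{iw}=1$ for every $i\in I$;
\item[(S3)] $\varphi_j(t)+\sum_{i\in I}\sum_{w\equiv t+j\ (\mathrm{mod}\ n)}
\mu_{iw}=1$ for $j=0,\dots,n-1$.
\end{itemize}
Thus $\varphi_j(t)$ is the capacity left free in the residue class of $t+j$. The
numbers $\mu_{iw}$ need not depend continuously on $\xi$. Summing (S3) over $j$
gives
\begin{equation}\label{eq:free}
\sum_{j=0}^{n-1}\varphi_j(t)=n-|I|.
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that $I$ is served within distance $\rho\ge n$ on a $\kappa$-rich set
$Y$. Let $r=n-|I|$, and let $J\subseteq N\setminus I$ be non-empty.
\begin{enumerate}
\item[(a)] If $r=1$ and $\kappa\ge p$, then $N$ is served within distance $\rho$
on a non-empty closed invariant subset of $Y$.
\item[(b)] Let $s\ge3$ be an integer and let $h=s\min\{\tau,r\}$. If
$|J|\le(1-2^{-s})r$, $h\le p/4$ and $\kappa\ge3p$, then $I\cup J$ is served
within distance $\rho+5h/2$ on a $(\kappa-3p)$-rich subset of $Y$.
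\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: matching demand to free capacity.} Define the stationary functions
\[
f(w)=\sum_{j=0}^{n-1}\varphi_j(w-j),\qquad Q(w)=\sum_{i\in J}d_i(w).
\]
By \eqref{eq:free}, $\avg f=r$, while $\avg Q=|J|$. So $f-rQ/|J|$ has average
zero. Applying (T1) to it and using Lemma~\ref{lem:rich}, we obtain a
$(\kappa-p)$-rich set $Y'\subseteq Y$ on which
\begin{equation}\label{eq:match}
f(w)=\frac{r}{|J|}\,Q(w)\qquad\text{for all }w.
\end{equation}
On $Y'$, for $i\in J$ and $0\le j<n$, define the \emph{offer}
\[
o_{i,j}(t)=\varphi_j(t)\,\frac{d_i(t+j)}{Q(t+j)},
\]
with $o_{i,j}(t)=0$ if $Q(t+j)=0$. In the latter case \eqref{eq:match} gives
$\varphi_j(t)\le f(t+j)=0$. Since always $0\le o_{i,j}(t)\le\varphi_j(t)$, the
offers are continuous at these points too, and so they are stationary. They
satisfy
\begin{equation}\label{eq:offers}
\sum_{i\in J}o_{i,j}(t)=\varphi_j(t),\qquad\text{and}\qquad
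o_{i,j}(t)>0\ \Longrightarrow\ d_i(t+j)>0 .
\end{equation}

If $r=1$, then $J=\{i\}$ consists of the last agent. Give her the amount
$o_{i,j}(t)=\varphi_j(t)$ of slot $t+j$ for each $j$, and set all free
capacities to zero. By \eqref{eq:free} and \eqref{eq:offers}, conditions
(S1)--(S3) hold. This proves (a). We continue under the assumptions of (b).

\emph{Step 2: making the offers regular.} Let $g_i(t)=\sum_jo_{i,j}(t)$.
Substituting $w=t+j$ and using periodicity and \eqref{eq:match}, we get
\[
\avg g_i=\frac1p\sum_{\substack{0\le w<p\\ Q(w)>0}}f(w)\,\frac{d_i(w)}{Q(w)}
=\frac r{|J|}\avg d_i=\frac r{|J|}.
\]
Take $B$ and $\omega$ from Lemma~\ref{lem:kernel}, and impose the tests
$\widehat g_i(1),\dots,\widehat g_i(B)$ for $i\in J$. Agents with the same $d_i$
have the same $g_i$, so there are at most $\min\{\tau,r\}$ functions to test.
The total cost is at most
\[
2B\min\{\tau,r\}\le\frac{2sp}{h}\min\{\tau,r\}=2p .
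\]
The common zero set $Y''\subseteq Y'$ is therefore $(\kappa-3p)$-rich. On $Y''$,
Lemma~\ref{lem:kernel} gives
\[
G_i(t):=\sum_u\omega(u)\,g_i(t+u)\ \ge\ (1-2^{-s})\frac r{|J|}\ \ge\ 1
\qquad\text{for all }i\in J,\ t\in\ZZ .
\]

\emph{Step 3: the new assignment.} On $Y''$ define
\[
\varphi'_j(t)=\sum_u\omega(u)\sum_{i\in J}
\Bigl(1-\frac1{G_i(t)}\Bigr)\,o_{i,\,j-u}(t+u),
\]
where the subscript $j-u$ is reduced modulo $n$. These functions are
non-negative and stationary.

Fix $\xi\in Y''$ and $t\in\ZZ$. For the agents of $I$, take the average, with
weights $\omega(u)$, of their assignments around the points $t+u$. For $i\in J$,
and for each $u$ and each $0\le j<n$, give agent $i$ the amount
\[
\omega(u)\,o_{i,j}(t+u)/G_i(t)
\]
of slot $t+u+j$, adding up amounts that refer to the same slot. Since
$\rho\ge n$, every slot used is within distance $\rho+5h/2$ of $t$. Condition
(S1) follows from the hypothesis and \eqref{eq:offers}. Condition (S2) follows
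from the hypothesis and the definition of $G_i(t)$.

For (S3), consider the residue class of $t+j=(t+u)+(j-u)$. The agents of $I$ use
the amount $\sum_u\omega(u)\bigl(1-\varphi_{j-u}(t+u)\bigr)$ of this class. The
amount used by the agents of $J$, plus $\varphi'_j(t)$, equals
\[
\sum_u\omega(u)\sum_{i\in J}o_{i,\,j-u}(t+u)
=\sum_u\omega(u)\,\varphi_{j-u}(t+u).
\]
The total is $1$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cyclic}}

With $s_\ell$ as in \eqref{eq:L}, let $r_0=n$ and
\[
r_\ell=\bigl\lceil r_{\ell-1}/2^{s_\ell}\bigr\rceil
=\bigl\lceil n/2^{s_1+\dots+s_\ell}\bigr\rceil,\qquad
h_\ell=s_\ell\min\{\tau,r_{\ell-1}\}\qquad(1\le\ell\le L).
\]
By the definition of $L$ we have $r_0>r_1>\dots>r_L=1$. Moreover,
$r_{\ell-1}-r_\ell\le(1-2^{-s_\ell})r_{\ell-1}$.

We first bound the numbers $h_\ell$. Clearly $h_1=s_1\tau\le4n$. For
$2\le\ell\le L$ we have $2^{s_1+\dots+s_{\ell-1}}<n$, and so
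$r_{\ell-1}\le2n/2^{s_1+\dots+s_{\ell-1}}$. Since $s_\ell=2^{s_{\ell-1}}$ and
all the $s_k$ are at least $4$,
\[
h_\ell\le s_\ell\,r_{\ell-1}\le\frac{2n}{2^{s_1+\dots+s_{\ell-2}}}
\le\frac{2n}{16^{\ell-2}} .
\]
Thus $h_\ell\le4n\le p/4$ for all $\ell$, and
\[
n+\frac52\sum_{\ell=1}^Lh_\ell\ \le\ n+\frac52\Bigl(4+\frac{32}{15}\Bigr)n\ <\ 17n .
\]

The empty set of agents is served on $Z$ within distance $n$, with all
$\varphi_j$ equal to $1$. For $\ell=1,\dots,L$, apply Lemma~\ref{lem:round}(b)
with $s=s_\ell$ to any $r_{\ell-1}-r_\ell$ of the $r_{\ell-1}$ agents not yet
served. Since $Z$ is $(3L+1)p$-rich, we end with a $p$-rich set on which all
agents but one are served within distance $17n$. By Lemma~\ref{lem:round}(a),
$N$ is served within distance $17n$ on a non-empty set. Let $\xi$ be any point
of this set.

Given $t$, take numbers $\mu_{iw}$ satisfying (S1)--(S3). By \eqref{eq:free},
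all free capacities vanish. Hence the matrix
\[
\Bigl(\ \sum_{w\equiv t+j\ (\mathrm{mod}\ n)}\mu_{iw}\Bigr)_{i\in N,\ 0\le j<n}
\]
is doubly stochastic. By the Birkhoff--von Neumann theorem, its support contains
a perfect matching between agents and residue classes. For each agent $i$,
choose a slot $w_i$ in her matched class with $\mu_{iw_i}>0$. These slots lie in
$[t-17n,t+17n]$, are pairwise incongruent modulo $n$, and satisfy
$d_i(\xi,w_i)>0$ by (S1). \qed

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:bundles}}

Write $\langle u\rangle\in\{0,\dots,p-1\}$ for the remainder of $u$ modulo $p$.
For $a\in\ZZ_p$, let $P_a(w)=1$ if $n$ divides $\langle w-a\rangle$, and
$P_a(w)=0$ otherwise. On an interval of integers containing no
$w\equiv a\pmod p$, the remainder $\langle w-a\rangle$ grows by one at each
step. So on such an interval $P_a$ is the indicator of a residue class modulo
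$n$.

\emph{Construction.} Let
$\xi=(\sigma_1\zeta^{a_1},\dots,\sigma_D\zeta^{a_D})$. The $k$-th coordinate
overwrites a fraction $\sigma_k$ of the item--slot pairs with the pattern
$P_{a_k}$. Precisely, let
\[
c_k(x,w)=\min\Bigl\{1,\ \max\bigl\{0,\
\sigma_kmp-(x-1)p-\langle w-a_k\rangle\bigr\}\Bigr\},
\]
and define
\[
z^0_x(w)=0,\qquad
z^k_x(w)=\bigl(1-c_k(x,w)\bigr)z^{k-1}_x(w)+c_k(x,w)P_{a_k}(w),\qquad
z_x=z_x^D .
\]
For fixed $a_k$, both $c_k$ and $c_kP_{a_k}$ are continuous in $\sigma_k$. Both
vanish at $\sigma_k=0$, whatever $a_k$ is. Hence $z_x(w)\in[0,1]$ is well
defined and continuous on $E_D$. It depends on $w$ and the $a_k$ only through
the differences $w-a_k$, so it is stationary. Finally, let
\[
y_x(w)=\max\Bigl\{0,\ z_x(w)-\max\bigl\{z_x(w'):\ |w'-w|\le2R,\
w'\not\equiv w\ (\mathrm{mod}\ n)\bigr\}\Bigr\}.
\]
This function is stationary too, with values in $[0,1]$.

\emph{Property (a).} If $y_x(w)$ and $y_x(w')$ were both positive, we would have
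both $z_x(w)>z_x(w')$ and $z_x(w')>z_x(w)$.

\emph{Property (b).} Fix $\xi$ and an item $x$. Call an index $k$ \emph{full}
for $x$ if $\sigma_km\ge x$, \emph{idle} if $\sigma_km\le x-1$, and
\emph{partial} otherwise. The function $c_k(x,\cdot)$ is identically $1$ if $k$
is full, and identically $0$ if $k$ is idle. Some index is full, because
$\max_k\sigma_k=1$. Let $k_0$ be the last full index.

We mark for $x$ the following classes modulo $p$: the class $a_{k_0}$ and, for
each partial $k$, the two classes
\[
a_k\qquad\text{and}\qquad a_k+\lfloor\sigma_kmp-(x-1)p\rfloor .
\]
Consider an interval of integers that meets no class marked for $x$. For each
partial $k$, the function $c_k(x,\cdot)$ is identically $0$ or identically $1$
on this interval. So $z_x$ agrees there with a single pattern $P_{a_k}$, where
$k=k_0$ or $k$ is partial. As $a_k$ is marked, $z_x$ is the indicator of a
residue class modulo $n$ on the interval.

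Each index is partial for at most one item. So there are at most $m+2D$ marks in
total, over all items. A given marked class meets $[t-3R,t+3R]$ for at most
$6R+1$ values of $t\in\{0,\dots,p-1\}$. By averaging, there is a $t$ for which
the set $M_0$ of items with a marked class meeting $[t-3R,t+3R]$ has size at
most $(6R+1)(m+2D)/p$. For $x\notin M_0$, the function $z_x$ is the indicator of
a residue class on $[t-3R,t+3R]$. By its definition, $y_x$ then equals $z_x$ on
$[t-R,t+R]$. \qed

\subsection{Proof of Lemma~\ref{lem:virtual}}

Let $S_0=\{x:y_x>1/2\}$. For every $S\subseteq M$ we have
\begin{equation}\label{eq:delta}
\delta(S,y)=\sum_{x\in S\triangle S_0}|2y_x-1| .
\end{equation}
Let $S$ attain the maximum in \eqref{eq:virtual} for agent $i$. Then
$v_i(S)\ge\tilde v_i(y)$. Comparing $S$ with $S_0$, for which $\delta(S_0,y)=0$,
gives
\[
2m\Lambda\bigl(\delta(S,y)-\tfrac12\bigr)\le v_i(S)-v_i(S_0)<\Lambda ,
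\qquad\text{so}\qquad
\delta(S,y)<\frac12+\frac1{2m}\le1 .
\]

If $\delta(S,y)\le1/2$, let $S'=S$. Otherwise, by \eqref{eq:delta}, some
$x\in S\triangle S_0$ has $|2y_x-1|>1/(2m)$, and we let $S'=S\triangle\{x\}$. In
both cases $\delta(S',y)\le1/2$. So $S'$ incurs no penalty in
\eqref{eq:virtual}, and $v_j(S')\le\tilde v_j(y)$ for every agent $j$.

Let $A=S\cup S'$. Each of $S$ and $S'$ is obtained from $A$ by deleting at most
one item, which proves (b). The set $A$ is one of $S$ and $S'$, so
$\delta(A,y)<1$. By \eqref{eq:delta}, $A$ therefore agrees with $S_0$ on every
item with $y_x\in\{0,1\}$, which proves (a). Finally,
\[
\bigl||A|-\alpha(y)\bigr|\le\|\mathbf 1_A-y\|_1=\beta(y)+\delta(A,y)
\le\beta(y)+1,
\]
which proves (c). \qed

\end{document}
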